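# A Trichotomy for Few-Shot Learning with Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few-shot learner receives $k$ real examples per class, however many classes there are, and may also use an imperfect generator. We determine, for every hypothesis class in the realizable setting, whether learning is possible with and without the generator. Two combinatorial dimensions divide all hypothesis classes into three types. In the first, real shots alone give error $O(\log\log k/k)$, and the factor $\log\log k$ is unavoidable in general. In the second, the minimax error with real shots alone equals $1$ for every $k$, yet any generator within KL divergence $\kappa$ gives error $\tilde O(\log^2(2+\kappa)/k)$. In the third, the error stays of order $\min\{1,\kappa\}$ for every $k$. All three types occur. We also determine the real-only learning curve of every hypothesis class, up to universal constants and an additive $O(1/k)$.

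## 1 Introduction

Few-shot benchmarks fix the number of real examples per class and let the number of classes vary. The same 16 shots are used for a dataset with ten classes and for one with a thousand. A common way to supplement them is to sample from a pretrained generator, although its distribution differs from the real one.

Nguyen et al. (2025) asked what makes synthetic data good and how the quality of a generator affects the trained predictor. They bounded the test error in terms of local discrepancy and local robustness. An upper bound alone cannot establish an improvement, because another learner might do equally well without the generator. This paper therefore asks: *when do synthetic data achieve something that no use of the real shots can achieve?* The question has three parts.

*1. Which hypothesis classes can be learned from a number of shots that does not grow with the number of classes, and at what rate?*

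*2. Does an imperfect generator enlarge this collection?*

*3. How many shots are needed to overcome a given distribution gap?*

Multiclass PAC theory counts the total number of examples and does not settle these questions. Dividing its sample complexity by the number of classes gives the wrong criterion (Section 5.1). Our contributions are the following.

- *Characterization.* We give one dimension that characterizes few-shot learnability from real data, and another that characterizes it in the presence of a generator with bounded gap.
- *Rates.* We give a formula for the real-only learning curve. Every learnable class has error $O(\log\log k/k)$, and this is sharp. The double logarithm comes from the Erdős–Sauer problem on regular subgraphs.
- *Benefit of synthetic data.* The two dimensions can differ. When only one is finite, every real-only learner has worst-case error $1$, while a generator makes the error vanish. The number of shots needed is polylogarithmic in its KL gap.

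*Organization.* Section 2 reviews earlier work and Section 3 states the main results. Section 4 describes the learner, and Section 5 presents two extremal classes. Proofs are in the appendix.

## 2 Related Works

### 2.1 Learning with Synthetic Data

Few-shot pipelines such as DataDream (Kim et al., 2024) fine-tune a generator on the shots and then train on its output. Zheng et al. (2023) and Nguyen et al. (2025) give upper bounds for training with synthetic data. Odunlami et al. (2026) show that a small Wasserstein gap does not guarantee transfer for expressive classes. Li and Zou (2026) give an exact condition for synthetic pretraining to help SGD in linear regression. Our results concern all hypothesis classes and all learners, including those that fine-tune the generator.

### 2.2 Multiclass Learnability

The Natarajan dimension characterizes PAC learnability with finitely many labels (Natarajan, 1989; Ben-David et al., 1995). Daniely and Shalev-Shwartz (2014) introduced the DS dimension. Brukhim et al. (2022) proved that it characterizes learnability for arbitrary label sets and that the Natarajan dimension does not. Pabbaraju (2026), building on Hanneke et al. (2026), bounded one-inclusion density by the DS dimension.

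Our two dimensions are balanced versions of these two. The few-shot setting requires new arguments because a learner can give up on a small fraction of the classes, and because the learnable classes may have infinite Natarajan dimension.

## 3 The Exact Benefit of Synthetic Data for Few-Shot Models

### 3.1 Preliminaries

*Notations.* The input set $\mathcal X$ and label set $\mathcal Y$ are countable, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. The letter $K$ denotes a universal constant and $K(\cdot)$ a constant depending only on its arguments. Logarithms are natural unless marked otherwise.

*Problem setting.* A *task* consists of a target $h^*\in\mathcal H$, a finite set $\mathcal C$ of $C\ge1$ labels, and a real distribution $P_0^c$ supported on $\{x:h^*(x)=c\}$ for each $c\in\mathcal C$. A possibly randomized learner receives $k$ independent shots from each $P_0^c$ and returns any predictor $\hat h$. Its error is
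$$
\operatorname{err}(\hat h)=\frac1C\sum_{c\in\mathcal C}P_0^c\big(\hat h(x)\ne c\big).
$$
A *generator* is a family of distributions $(P_g^c)_{c\in\mathcal C}$. Its *gap* is
$$
\frac1C\sum_{c\in\mathcal C}\mathrm{KL}(P_0^c\,\|\,P_g^c).
$$
The generator may depend on the task but is fixed before the shots are drawn. A learner with a generator knows these distributions exactly, which models unlimited synthetic data.

Let $\mathcal E_k$ be the infimum over real-only learners of the supremum over tasks of $\mathbb E\operatorname{err}(\hat h)$. Define $\mathcal E_{k,\kappa}$ in the same way for learners with a generator, taking the supremum also over generators of gap at most $\kappa$. Both suprema range over all $C$. Both quantities are nonincreasing in $k$, and $\mathcal E_{k,\kappa}\le\mathcal E_k$.

Let $V\subseteq\mathcal Y^m$ be a finite nonempty family of *patterns*. We say that $\mathcal H$ *contains* $V$ if there are inputs $x_1,\dots,x_m$ such that each pattern equals $(h(x_1),\dots,h(x_m))$ for some $h\in\mathcal H$. A *line in direction $p$* is a maximal set of patterns that agree outside coordinate $p$. We write $A(V)$ for the set of labels appearing in $V$. The *load* of $V$ is the largest number of times that one label appears in one pattern.

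**Definition 3.1.** The family $V$ is a *pseudo-cube* of dimension $m\ge1$ if every line has at least two members. It is a *cube* if it is a product of $m$ two-element sets. A pseudo-cube is *$r$-regular* if its load is at most $r$ and $m\ge r|A(V)|/2$.

A cube can be viewed as a multigraph on $A(V)$. Each coordinate is an edge joining its two labels, and the patterns are the orientations. The load is the maximum degree, so a cube is $r$-regular exactly when its multigraph is.

**Definition 3.2.** The *few-shot dimension* $d$ of $\mathcal H$ is the supremum of the integers $r$ for which $\mathcal H$ contains an $r$-regular pseudo-cube. The *cube dimension* $d_\square$ is defined in the same way using cubes. Also define
$$
a(k)=\sup\Big\{\frac{m}{|A(V)|}:\ \mathcal H\text{ contains a pseudo-cube }V\text{ of dimension }m\text{ and load}\le k\Big\},
$$
and let $b(k)$ be the same supremum over cubes. Empty suprema are zero.

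Clearly $d_\square\le d$ and $b(k)\le a(k)\le k$. For binary classes, both dimensions equal the VC dimension.

For another example, take all labelings of $\mathbb Q$ in which each label occupies an interval. The Natarajan dimension is infinite. In a pattern, a point lying between two points of its own label cannot be changed alone. Hence every pseudo-cube has $m\le2|A(V)|$, and $d\le4$.

### 3.2 Main Theorem

**Theorem 3.3 (Trichotomy).** Every $\mathcal H$ is of exactly one of the following types. The bounds hold for all $k\ge16$ and $\kappa>0$.

**(I)** If $d<\infty$, then
$$
\mathcal E_k\le K(d)\frac{\log\log k}{k}
\qquad\text{and}\qquad
\mathcal E_k\le\frac{K\,\mathcal E_{k,\kappa}}{\min\{1,\kappa\}}+\frac{K(d)}k .
$$

**(II)** If $d=\infty$ and $d_\square<\infty$, then
$$
\mathcal E_k=1
\qquad\text{and}\qquad
\mathcal E_{k,\kappa}\le K(d_\square)\frac{\log^2\!\big(k(1+\kappa)\big)\log\log k}{k}.
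$$

**(III)** If $d_\square=\infty$, then
$$
\frac{\min\{1,\kappa\}}{32}\le\mathcal E_{k,\kappa}\le\frac{\min\{1,\kappa\}}{\log2}.
$$

In particular, $\mathcal E_k\to0$ if and only if $d<\infty$. For any $\kappa>0$, $\mathcal E_{k,\kappa}\to0$ if and only if $d_\square<\infty$.

The theorem has several implications.

1. *The worst-case benefit is all or nothing.* Fix $\kappa>0$. In types I and III, a generator improves the minimax error by at most a constant factor, apart from the $K(d)/k$ term. In type II it takes the error from $1$ to a vanishing quantity.

2. *Learnability does not depend on the size of the gap.* If a class is learnable at one positive gap, it is learnable at every finite gap. The price is a number of shots polylogarithmic in $\kappa$.

3. *Only the generator's label posterior is used.* Let $q(c\mid x)=P_g^c(x)/\sum_{c'}P_g^{c'}(x)$. Our upper bounds on $\mathcal E_{k,\kappa}$ need only that $q$ has log-loss at most $\kappa$ on real data. The input distributions may be far apart. This supports the view of Nguyen et al. (2025) that the relevant gap is the one seen through a predictor.

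**Remark (Tightness).** The rate in (I) cannot be improved (Theorem 5.1). We do not know the optimal logarithmic factors in (II). The real-only obstruction in (II) needs very many classes: Proposition 4.1 and Lemma A.3 give real-only error $O\big((1+b(k))(\log\log C)^2/k\big)$ for $C\ge16$.

### 3.3 Learning Curves

Two further results lead to the trichotomy. The first expresses the learning curves through $a$ and $b$.

**Theorem 3.4.** For every $\mathcal H$, $k\ge2$ and $\kappa>0$,
$$
\frac{a(k)-2}{16k}\le\mathcal E_k\le\frac{2a(k)+2}{k},\tag{1}
$$
$$
\min\{1,\kappa\}\frac{b(k)-2}{16k}\le\mathcal E_{k,\kappa}\le K\,\frac{(1+b(k))\log^2\!\big(k(1+\kappa)\big)}{k}.\tag{2}
$$

The second says that any positive worst-case accuracy forces $a$ and $b$ to be comparable.

**Theorem 3.5 (Amplification).** Suppose that a real-only learner with $r\ge1$ shots has expected accuracy at least $\gamma>0$ on every task. Then, for every $k$,
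$$
a(k)\le2^{25}\gamma^{-2}\,b(k)+K(r,\gamma).
$$

The function $b$ is controlled by graph theory, since a sufficiently dense graph has a regular subgraph.

## 4 Algorithmic Design

### 4.1 Restoring Exchangeability

We adapt the one-inclusion predictor (Haussler et al., 1994; Rubinstein et al., 2009). Its analysis requires the test point to be exchangeable with the training points. This fails with exactly $k$ shots per class, because the test point's class is then the only one with $k+1$ points. The learner therefore discards a random number of shots.

For $\lambda>0$, let $\nu(j)\propto\lambda^j/j!$ on $\{0,\dots,k\}$. The generator enters only through lists $L(x)\subseteq\mathcal C$ of plausible labels. The use of lists to pass from the DS to the Natarajan dimension is due to Brukhim et al. (2022). Without a generator we take $L(x)=\mathcal C$.

### 4.2 Algorithmic Details

For a finite $Z\subseteq\mathcal X$, let $V(Z)$ consist of the labelings of $Z$ that are realized by $\mathcal H$, respect the lists, and use each label at most $k$ times. Fix a choice of one member from every line of every $V(Z)$, as provided by Lemma A.1.

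**Algorithm 1.** *Input:* the shots, lists $L$, a parameter $\lambda$, and a test input $x$.

1. Draw $N_c\sim\nu$ independently, and keep the first $N_c$ shots of class $c$.
2. Discard each shot whose label is not in its list. Let $Z$ be the set of remaining inputs.
3. If $x\in Z$, return its observed label.
4. Otherwise, take the line of $V(Z\cup\{x\})$ in direction $x$ that agrees with the observed labels. Return the label of $x$ in its chosen member, or any label if there is no such line.

**Proposition 4.1.** Suppose that the lists do not depend on the shots. Let $D$ be the largest dimension of a pseudo-cube in $\mathcal H$ that has load at most $k$ and respects the lists. Then
$$
\mathbb E\operatorname{err}(\hat h)\le\frac1C\sum_cP_0^c\big(c\notin L(x)\big)+\frac{D}{C\lambda}+\nu(k).
$$
Moreover, $\nu(k)\le2/k$ if $\lambda=k/2$, and $\nu(k)\le1/3$ if $\lambda=k\ge4$.

## 5 Extremal Classes

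Any binary class of infinite VC dimension is of type III. This section shows that the rate for type I is sharp and that type II occurs.

### 5.1 The Double Logarithm Is Necessary

**Theorem 5.1.** There is a class with $d\le2$ such that both $\mathcal E_k$ and $\mathcal E_{k,\kappa}$ are $\Theta(\log\log k/k)$, for every fixed $\kappa>0$.

This class has unbounded $b(k)$. It is therefore few-shot learnable even though its Natarajan dimension per label is unbounded over finite label sets.

### 5.2 Synthetic Data Can Be Indispensable

**Theorem 5.2.** There is a class with $d_\square\le6$ and $d=\infty$.

The construction starts from the pseudo-cubes that separate the DS and Natarajan dimensions. These have far more labels than coordinates, so we identify labels across many copies. Identification can create dense cubes. We prevent this by using copies at widely separated scales, in the spirit of Pyber et al. (1995).

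## 6 Conclusion

Regular pseudo-cubes are the only obstruction to few-shot learning from real data. With a generator of bounded gap, only regular cubes remain an obstruction. This identifies the hypothesis classes for which synthetic data make few-shot learning possible.

The results are minimax statements for realizable tasks and unlimited synthetic data, and our learner is not computationally efficient. Label noise, finite synthetic budgets and the optimal dependence on $\kappa$ remain open.

## References

- Ben-David, S., Cesa-Bianchi, N., Haussler, D., and Long, P. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. An optimal Sauer lemma over $k$-ary alphabets. Preprint, 2026.
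- Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- Haussler, D. and Long, P. A generalization of Sauer's lemma. *JCTA*, 1995.
- Januszkiewicz, T. and Świątkowski, J. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.*, 2003.
- Janzer, O. and Sudakov, B. Resolution of the Erdős–Sauer problem on regular subgraphs. *Forum of Mathematics, Pi*, 2023.
- Kim, J. M., Bader, J., Alaniz, S., Schmid, C., and Akata, Z. DataDream: Few-shot guided dataset generation. *ECCV*, 2024.
- Li, J. and Zou, D. Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572, 2026.
- Natarajan, B. K. On learning sets and functions. *Machine Learning*, 1989.
- Nguyen, L.-C., Nguyen-Tri, Q., Tran Khanh, B., Le, D. D., Tran-Thanh, L., and Than, K. Provably improving generalization of few-shot models with synthetic data. *ICML*, 2025.
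- Odunlami, L., Riedlinger, T., and Gottschalk, H. When does training on synthetic data provably work? arXiv:2610.28036, 2026.
- Pabbaraju, C. The optimal sample complexity of multiclass and list learning. Preprint, 2026.
- Pyber, L., Rödl, V., and Szemerédi, E. Dense graphs without 3-regular subgraphs. *JCTB*, 1995.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Rubinstein, B., Bartlett, P., and Rubinstein, J. H. Shifting: One-inclusion mistake bounds and sample compression. *JCSS*, 2009.
- Zheng, C., Wu, G., and Li, C. Toward understanding generative data augmentation. *NeurIPS*, 2023.

## A Proofs

For a finite family $V$, let $\operatorname{DS}(V)$ be the largest dimension of a pseudo-cube that is a subset of a coordinate projection of $V$. Define $\operatorname{Nat}(V)$ likewise using cubes. The *excess* of $V$ is $e(V)=\sum_{\text{lines }E}(|E|-1)$. Taking subsets and projections never increases the load or the label set.

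### A.1 Three lemmas on pseudo-cubes

The first lemma is known (Hanneke et al., 2026; Pabbaraju, 2026). We include its proof for completeness.

**Lemma A.1.** Let $D=\operatorname{DS}(V)$. Then $e(V)\le D|V|$. Moreover, one can choose a member of each line so that every pattern is passed over in at most $D$ of its lines.

*Proof.* Call a product of indicators $\mathbf 1[f_p=y_p]$ over distinct coordinates a monomial.

Let $I$ be a set of $D+1$ coordinates. No subset of $V|_I$ is a pseudo-cube. Its patterns can therefore be ordered so that each has a line containing no later pattern. The indicators of these lines are monomials of degree $D$. They form a triangular system, so they span all functions on $V|_I$. Applying this repeatedly to $D+1$ factors of a longer monomial shows that monomials of degree at most $D$ span $\mathbb R^V$.

Choose a basis of such monomials. Let $n_p$ be the number of lines in direction $p$. Basis elements not involving $p$ are constant on those lines, so there are at most $n_p$ of them. Thus at least $|V|-n_p$ basis elements involve $p$, and
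$$
e(V)=\sum_p(|V|-n_p)\le D|V|.
$$

For the second claim, form a flow network. Join the source to each line $E$ with capacity $|E|-1$, each line to its members with capacity $1$, and each pattern to the sink with capacity $D$. A cut whose source side contains exactly the patterns $U$ has capacity at least
$$
D|U|+\sum_E\min\{|E|-1,|E\setminus U|\}=D|U|+e(V)-e(U)\ge e(V),
$$
by the first claim applied to $U$. An integral maximum flow therefore marks all but one member of each line, and marks each pattern at most $D$ times. Choose the unmarked members. ∎

The next lemma is the main combinatorial step. Its bound does not depend on the number of labels.

**Lemma A.2.** Let $f$ be uniform on a pseudo-cube $V$ of dimension $m$. If a fixed vector $g$ satisfies $\mathbb E|\{p:f_p=g_p\}|\ge u\ge0$, then
$$
\operatorname{Nat}(V)\ge\frac{u^2}{64m}.
$$

*Proof.* Let $J$ be an independent uniform subset of $[m]$. Given $(J,f_J)$, let $f'$ be a conditionally independent copy of $f$. Put
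$$
W=\{p:f'_p=g_p\ne f_p\}\subseteq[m]\setminus J .
$$
Write $\xi_p=\mathbf 1[f_p=g_p]$. For fixed $J$ and $p\notin J$,
$$
\Pr(p\in W)=\mathbb E\operatorname{Var}(\xi_p\mid f_J)\ge\mathbb E\operatorname{Var}(\xi_p\mid f_{[m]\setminus\{p\}})\ge\tfrac12\mathbb E\xi_p .
$$
The last step holds because lines have at least two members, so the conditional mean of $\xi_p$ is at most $1/2$. Hence $\mathbb E|W|\ge u/4$.

We can therefore fix $f$, and for each $J$ a pattern $f^J$ agreeing with $f$ on $J$, so that the corresponding sets $W_J$ have average size at least $u/4$. By convexity, there are at least $2^{m+u/4}$ pairs $(J,T)$ with $T\subseteq W_J$. Some set $U$ thus equals $J\cup T$ for at least $2^{u/4}$ pairs. These pairs have distinct sets $T$, because $J=U\setminus T$.

For each such pair, $f^J|_U$ equals $g$ on $T$ and differs from $f|_U$ exactly on $T$. So $V|_U$ contains at least $2^{u/4}$ members of $\prod_{p\in U}\{f_p,g_p\}$.

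Let $N=\operatorname{Nat}(V)$. If $N>m/2$, the claim is immediate. Otherwise the Sauer–Shelah lemma, together with the bound $H_2(t)\le2\sqrt t$ on binary entropy, gives
$$
2^{u/4}\le\sum_{i\le N}\binom mi\le2^{mH_2(N/m)}\le2^{2\sqrt{Nm}} .\qquad∎
$$

The third lemma lowers entropy by revealing random coordinates, a standard device (see Raghavendra and Tan, 2012).

**Lemma A.3.** Let $V$ be a pseudo-cube of dimension $m$, and let $t\ge1$ be an integer. If each coordinate takes at most $2^{16\cdot2^t}$ labels, then $m\le2^{42}t^2\operatorname{Nat}(V)$.

*Proof.* Let $N=\operatorname{Nat}(V)\ge1$ and $s=16Nt$. We may assume $m\ge2st$. Put $\ell_j=2^{16\cdot2^{t-j}}$ for $0\le j\le t$.

Draw $f$ uniformly from $V$, and independently draw a uniform ordering $p_1,\dots,p_m$ of the coordinates. At stage $j$, the identities and labels of the first $js$ coordinates are revealed. From this information we construct lists $L_j(p)$ of size at most $\ell_j$. Let $\delta_j=\Pr(f_{p_m}\notin L_j(p_m))$. Initially take all labels occurring at $p$, so that $\delta_0=0$.

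Condition on the information at stage $j<t$. Let $z_p=f_p$ if $f_p\in L_j(p)$, and let $z_p=\star$ otherwise. We use the bound of Haussler and Long (1995): a family on $s$ coordinates, with at most $\ell$ labels at each and Natarajan dimension at most $N$, has at most $\sum_{i\le N}\binom si\binom\ell2^i\le2^s\ell^{2N}$ members. Allowing for the positions of $\star$, the restriction of $z$ to any $s$ coordinates takes at most $4^s\ell_j^{2N}$ values.

The pairs $(p_i,z_{p_i})$ with $i>js$ are exchangeable. So the conditional entropy of $z_{p_i}$, given $p_i$ and the preceding pairs, is nonincreasing in $i$. By the chain rule, the conditional entropy of $z_{p_m}$ given $p_m$ and the information at stage $j+1$ is at most
$$
2+\frac{2N}{s}\log_2\ell_j\quad\text{bits}.
$$
Let $L_{j+1}(p)$ contain the labels $y$ for which $z_p=y$ has conditional probability at least $1/\ell_{j+1}$. Markov's inequality, applied to the conditional log-loss, gives
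$$
\delta_{j+1}\le\delta_j+\frac2{\log_2\ell_{j+1}}+\frac{4N}s .
$$
Summing gives $\delta_t\le\frac14+\frac14$.

A uniform guess from $L_t(p)$ is now correct with probability at least $2^{-17}$ at a random unrevealed coordinate. At least $m/2$ coordinates are unrevealed. Given the revealed information, $f$ is uniform on a pseudo-cube on these coordinates. Some choice of revealed information and guesses therefore satisfies Lemma A.2 with $u=2^{-18}m$. Hence $N\ge2^{-42}m$. ∎

### A.2 Proof of Proposition 4.1

Draw the test class $c$ uniformly. Count an error whenever $c\notin L(x)$ or $N_c=k$. These events account for the first and third terms.

For a count vector $n\in\{0,\dots,k\}^{\mathcal C}$, draw $n_c$ points from each class. Call a position *bad* if its label is in its list and Steps 2–4 predict it wrongly from the other positions. A position whose input is repeated is never bad. The true labeling of the distinct inputs that pass Step 2 belongs to the corresponding family $V(Z)$. By Lemma A.1, at most $D$ positions are bad.

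Let $\beta_c(n)$ be the probability that a given position of class $c$ is bad. Then $\sum_cn_c\beta_c(n)\le D$. Since $\nu(j-1)=j\nu(j)/\lambda$ for $1\le j\le k$, the remaining error probability is
$$
\frac1C\sum_c\sum_{n:\,n_c\ge1}\nu(n_c-1)\prod_{c'\ne c}\nu(n_{c'})\,\beta_c(n)
=\frac1{C\lambda}\sum_n\prod_{c'}\nu(n_{c'})\sum_cn_c\beta_c(n)\le\frac D{C\lambda}.
$$

If $\lambda=k/2$, Cantelli's inequality gives $\Pr(\mathrm{Poisson}(\lambda)\ge k)\le2/(k+2)$, and so $\nu(k)\le2/k$. If $\lambda=k\ge4$, the four largest indices give $1/\nu(k)\ge1+1+\frac34+\frac38>3$. ∎

### A.3 Proof of Theorem 3.4

*Upper bounds.* Use Proposition 4.1 with $\lambda=k/2$. With full lists, $D\le a(k)C$, which proves the upper bound in (1).

Now suppose a generator is given. Draw $c$ uniformly and $x\sim P_0^c$. The real label is a function of $x$, so the chain rule for KL divergence gives
$$
\mathbb E\log\frac1{q(c\mid x)}\le\kappa.\tag{3}
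$$
Set $t=\lceil\log_2(k(1+\kappa))\rceil$, $\ell=2^{16\cdot2^t}$, and $L(x)=\{c:q(c\mid x)\ge1/\ell\}$. The list is empty where $q$ is undefined.

The lists have size at most $\ell$. By (3), they miss the true label with probability at most $\kappa/\log\ell\le1/k$. A pseudo-cube of load at most $k$ with labels in $\mathcal C$ has Natarajan dimension at most $b(k)C$. Lemma A.3 therefore gives $D\le2^{42}t^2b(k)C$, which proves the upper bound in (2).

*Lower bounds.* Let $\mathcal H$ contain a pseudo-cube $V$ with dimension $m$, load at most $k$, and label set $A$. Its inputs are necessarily distinct, and we identify them with the coordinates. Fix $\theta\in(0,1]$.

For $f\in V$, call the first occurrence of each label its *anchor*, and call all other coordinates *free*. Define a task whose classes are the labels used by $f$. Each class gives mass $\theta/(2k)$ to each of its free coordinates. The remaining mass, which is at least $1/2$, goes to its anchor.

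Consider a line in direction $p$, and suppose that $p$ is free in $s\ge1$ of its members. These members have the same classes and anchors. Moving the mass at $p$ to its anchor turns all their tasks into one reference task.

The task of such a member $f$ differs from the reference only in class $f_p$. There its distribution is pointwise at least $1-1/k$ times the reference distribution. Its law of shots is thus at least $(1-1/k)^k\ge1/4$ times the reference law. A prediction at $p$ matches at most one of the $s$ members. Their probabilities of error at $p$ therefore sum to at least $(s-1)/4$. This bound also holds when $s=0$.

Each pattern has at least $m-|A|$ free coordinates, and there are at most $m|V|/2$ lines. The sum of $s-1$ over all lines is thus at least $(m/2-|A|)|V|$. A free coordinate has weight at least $\theta/(2k|A|)$ in the error. Averaging over $f$, the expected error is at least
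$$
\frac{\theta}{16k}\Big(\frac m{|A|}-2\Big).
$$
Taking $\theta=1$ proves the lower bound in (1).

If $V$ is a cube, also supply the following generator. Class $c$ gives mass $\theta/(2k)$ to every edge incident to $c$ other than its anchor, and gives the rest to its anchor. Degrees are at most $k$, so
$$
P_0^c\le(1-\theta/2)^{-1}P_g^c\le e^\theta P_g^c .
$$
The gap is therefore at most $\theta$. The generator depends only on the classes and anchors, so it is the same for the $s$ members compared above. The argument applies with $\theta=\min\{1,\kappa\}$ and proves the lower bound in (2). ∎

### A.4 Proof of Theorem 3.5

Write $a=a(k)$ and assume $a>0$. Choose a pseudo-cube $V$ in $\mathcal H$ with load at most $k$, dimension $m$ and label set $A$, such that $\rho=m/|A|\ge a/2$. We may assume
$$
\rho\ge8,\qquad\sqrt{\frac{2r\log(1+\rho)}{\rho}}\le\frac\gamma{512},\tag{4}
$$
since otherwise $a\le K(r,\gamma)$.

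Draw $f$ uniformly from $V$, and reveal its labels on an independent uniform subset $S\subseteq[m]$. Given $(S,f_S)$, the hidden part of $f$ is uniform on a family $V'$ in which every line has at least two members. Let $\tau=\lfloor\rho/8\rfloor\ge\rho/16$. Let $B$ be the set of labels that appear at least $\tau$ times in $f_S$.

*Step 1: $B$ is large.* Fix $f$ and a label occurring $n$ times. Its number of revealed occurrences is $j\sim\mathrm{Bin}(n,1/2)$. The identity $(n-j)\binom nj=(j+1)\binom n{j+1}$ gives
$$
\mathbb E\big[(n-j)\mathbf 1[j<\tau]\big]=\mathbb E\big[j\,\mathbf 1[j\le\tau]\big]\le\tau .
$$
So the expected number of hidden coordinates with labels outside $B$ is at most $\tau|A|\le m/8$.

To count the other hidden coordinates, fix $(S,f_S)$. Partition $V'$ according to the positions and values of the labels outside $B$, and project each part onto its remaining positions. Each resulting family has labels in $B$ and load at most $k$, so its DS dimension is at most $a|B|$. By Lemma A.1, the excesses of these families sum to at most $a|B||V'|$.

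Their lines are exactly the nonempty sets obtained from a line of $V'$ in some direction $p$ by keeping the members whose label at $p$ lies in $B$. There are at most $(m-|S|)|V'|/2$ such sets. Hence the number of pairs $(v,p)$ with $v\in V'$ and $v_p\in B$ is at most
$$
\Big(\frac{m-|S|}2+a|B|\Big)|V'| .
$$
The expected number of hidden coordinates is $m/2$, so $m/2\le m/8+m/4+a\,\mathbb E|B|$. It follows that
$$
\tau\,\mathbb E|B|\ge\frac\rho{16}\cdot\frac m{8a}\ge\frac m{256}.\tag{5}
$$

*Step 2: many hidden labels can be predicted.* Run the given learner on the task with classes $B$, where each class is uniform on its revealed coordinates. Let $g\in\mathcal Y^m$ be its predictions. If $B$ is empty, use a fixed vector. Each class in $B$ has at least $\tau$ revealed coordinates, so (5) gives
$$
\mathbb E|\{p\in S:g_p=f_p\}|\ge\gamma\tau\,\mathbb E|B|\ge\gamma m/256 .
$$

Fix $f$ and the learner's internal randomness, and let $n_c$ count the occurrences of $c$ in $f$. Each class is either absent from the learner's input or supplies an ordered $r$-tuple of its coordinates. Thus $g$ belongs to a set $G$ that does not depend on $S$, with
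$$
|G|\le\prod_{c\in A}(1+n_c^r)\le(1+\rho)^{r|A|}
$$
by the arithmetic–geometric mean inequality.

Let $\epsilon_p=1$ for $p\in S$ and $\epsilon_p=-1$ otherwise. These are independent uniform signs. The maximal inequality for finitely many sub-Gaussian variables and (4) give
$$
\mathbb E\max_{g'\in G}\sum_p\epsilon_p\mathbf 1[g'_p=f_p]\le\sqrt{2m\log|G|}\le\gamma m/512 .
$$
Therefore $\mathbb E|\{p\notin S:g_p=f_p\}|\ge\gamma m/512$.

*Step 3: extracting a cube.* The vector $g$ depends on $f$ only through $f_S$. We can thus fix $(S,f_S,g)$ so that $g$ agrees with a uniform member of $V'$ in at least $\gamma m/512$ coordinates on average. Lemma A.2 gives a cube of dimension at least $2^{-24}\gamma^2m$. It has load at most $k$ and labels in $A$. Hence
$$
b(k)\ge2^{-24}\gamma^2\rho\ge2^{-25}\gamma^2a .\qquad∎
$$

### A.5 Proof of Theorem 3.3

We use the theorem of Janzer and Sudakov (2023): *for every $r$ there is $K(r)$ such that every graph with maximum degree $\Delta\ge3$ and average degree at least $K(r)\log\log\Delta$ has a nonempty $r$-regular subgraph.*

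Suppose $d_\square<\infty$, and consider a cube in $\mathcal H$ of load at most $k$. Every nonempty set of its edges defines a cube in $\mathcal H$. So its multigraph has no $(d_\square+1)$-regular subgraph. In particular, its edge multiplicities are at most $d_\square$. Applying the theorem to the underlying simple graph gives
$$
b(k)\le K(d_\square)\log\log k\qquad(k\ge16).\tag{6}
$$

*Type I.* Let $r=\max\{4,d+1\}$. There is no $r$-regular pseudo-cube, so $a(r)\le r/2$. Proposition 4.1, with $r$ shots, full lists and $\lambda=r$, gives error at most $\frac12+\frac13$. Theorem 3.5 with $\gamma=1/6$ then yields $a(k)\le Kb(k)+K(d)$. By (1),
$$
\mathcal E_k\le\frac{Kb(k)+K(d)}k .
$$
The first claim follows from (6), and the second from the lower bound in (2).

*Type II.* The bound with a generator follows from (2) and (6). Suppose $\mathcal E_r<1$ for some $r$. Then Theorem 3.5 and (6) give $a(k)=O(\log\log k)$. But $d=\infty$ implies $a(k)\ge k/2$ for infinitely many $k$, a contradiction.

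*Type III.* Here $b(r)\ge r/2$ for arbitrarily large $r$. For such $r\ge k$, monotonicity and (2) give
$$
\mathcal E_{k,\kappa}\ge\mathcal E_{r,\kappa}\ge\min\{1,\kappa\}\frac{r/2-2}{16r}.
$$
Letting $r\to\infty$ proves the lower bound. For the upper bound, predict a maximizer of $q(\cdot\mid x)$. An error requires $q(c\mid x)\le1/2$, which by (3) has probability at most $\kappa/\log2$. ∎

### A.6 Proof of Theorem 5.1

Pyber, Rödl and Szemerédi (1995) proved that *there is $c_0>0$ such that, for every large $n$, some $n$-vertex graph has at least $c_0n\log\log n$ edges and no $r$-regular subgraph for any $r\ge3$.*

Take the disjoint union of these graphs. Let $\mathcal X$ be its edges and $\mathcal Y$ its vertices, and let $\mathcal H$ consist of all maps sending each edge to one of its endpoints. Each input has only two possible labels, so every pseudo-cube is a cube. Hence $d\le2$.

The graph on $k$ vertices gives $b(k)\ge c_0\log\log k$. The lower bound in (2) and Theorem 3.3(I) complete the proof. ∎

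### A.7 Proof of Theorem 5.2

We use the following result of Brukhim et al. (2022), which rests on Januszkiewicz and Świątkowski (2003): *for every $m$ there is a finite pseudo-cube of dimension $m$ and Natarajan dimension $1$.*

For each $R\ge1$ we construct a finite class $\mathcal H_R$ with $a(R)\ge R/16$, in which every cube $V$ has dimension at most $3|A(V)|$.

*Construction.* Set $m_1=2$. Given $m_i$, take a pseudo-cube $V_i$ as above of dimension $m_i$. Its *symbols* are the (coordinate, label) pairs that occur in it. Let $\ell_i$ be their number, and put
$$
\Lambda_i=\sum_{j\le i}\ell_j^2,\qquad m_{i+1}=400R\Lambda_i^2\ge2m_i .
$$
Choose $C\ge2\max_{i\le R}\ell_i$ divisible by $4m_1\cdots m_R$. For each *level* $i\le R$, take $C/(4m_i)$ disjoint copies of $V_i$. Their coordinates are the inputs, so each level has $C/4$ inputs.

A *configuration* $\sigma$ selects one pattern in each copy, and hence one symbol at each input. A *naming* $\phi$ maps all symbols to $[C]$, injectively within each copy. Call $\sigma$ *valid* for $\phi$ if, within each level, the selected symbols have distinct names. The class $\mathcal H_R(\phi)$ consists of the labelings given by valid configurations. Distinct configurations give distinct labelings, and the load is at most $R$.

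Choose $(\phi,\sigma)$ uniformly among valid pairs. Given $\phi$, the labeling is then uniform on $\mathcal H_R(\phi)$. By symmetry, the pair can be sampled as follows.

1. Choose $\sigma$ uniformly.
2. Name the selected symbols of each level by a uniform injection.
3. Complete the naming of each copy to a uniform injection.

Expose the names in this order. Each is uniform over at least $C/2$ values, given the earlier ones. Hence, for any $A\subseteq[C]$ and any $s$ distinct symbols,
$$
\Pr(\text{all $s$ names lie in }A)\le(2|A|/C)^s.\tag{7}
$$

*A large pseudo-cube.* Fix an input $p$. Given $\sigma$, choose another pattern on the line in direction $p$ in its copy. The name of the new symbol is already in use at that level with probability at most $1/4$. Otherwise the changed configuration is valid.

Thus the expected fraction of (labeling, input) pairs lying on a one-member line is at most $1/4$. With probability at least $1/2$ over $\phi$, this fraction is at most $1/2$. On that event,
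$$
\frac{e(\mathcal H_R(\phi))}{|\mathcal H_R(\phi)|}\ge\frac12\cdot\frac12\cdot\frac{RC}4 .
$$
Lemma A.1 then gives a pseudo-cube of dimension at least $RC/16$. So $a(R)\ge R/16$.

*Sparsity of small label sets.* We claim that the following holds with probability at least $2/3$.

(∗) For every $i<R$ and every $A\subseteq[C]$ with $1\le|A|<C/m_{i+1}$, fewer than $2|A|$ copies of levels at most $i$ have two symbols named in $A$.

These copies contain at most $\Lambda_iC$ pairs of symbols from a common copy. Fix $i$ and $v=|A|$. Take a union bound over $A$ and over $2v$ such pairs from distinct copies. By (7), the failure probability is at most
$$
\binom Cv\binom{\Lambda_iC}{2v}\Big(\frac{2v}C\Big)^{4v}\le\Big(4e^3\Lambda_i^2\frac vC\Big)^v\le(4R)^{-v}.
$$
The sum over $v\ge1$ and $i<R$ is at most $1/3$, which proves the claim. Fix a naming for which both (∗) and $a(R)\ge R/16$ hold, and let $\mathcal H_R$ be its class.

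*Every cube is sparse.* Consider a cube in $\mathcal H_R$ with label set $A$. It has at most one edge in each copy, because $\operatorname{Nat}(V_i)=1$ and names are injective within a copy. Its edges at one level form a matching, because two edges sharing a label could both take that label, contrary to validity.

Let $j$ be the least level with $|A|\ge C/m_j$, or $j=R+1$ if there is none.

- Levels at least $j$ contribute at most $\sum_{i\ge j}C/(4m_i)\le|A|/2$ edges.
- Level $j-1$, if it exists, contributes a matching, and so at most $|A|/2$ edges.
- Levels at most $j-2$ contribute fewer than $2|A|$ edges, by (∗).

The cube therefore has dimension at most $3|A|$.

*Combining the classes.* Give the classes $\mathcal H_R$ disjoint inputs and labels. Extend each hypothesis outside its own block by a constant label that no other hypothesis uses. Let $\mathcal H$ be the union.

In a cube of dimension at least two, every label appears in at least two patterns. Such a cube contains none of the new labels, so it lies in a single $\mathcal H_R$. Hence $b(k)\le3$ for all $k$, and $d_\square\le6$.

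Finally, $a(R)\ge R/16$ for every $R$. By (1), $\mathcal E_k$ does not tend to zero. Theorem 3.3(I) then forces $d=\infty$. ∎
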